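\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\nomi}{\mathbf{i}}
\newcommand{\nomj}{\mathbf{j}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\HH}{\mathcal{H}(@,\dn)}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\Fr}{\mathsf{Fr}}
\newcommand{\Def}{\mathsf{Def}}
\newcommand{\K}{\mathbf{K}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Degrees of Incompleteness for Hybrid Logic with Binder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every Sahlqvist inequality of the hybrid language $\HH$ has a first-order frame correspondent. We ask how many logics share a given correspondent, and prove that the answer is always $1$ or $2^{\aleph_0}$. The same holds for the frame class of an arbitrary $\HH$-logic. We characterize semantically the Sahlqvist inequalities for which the answer is $1$, show that this property is undecidable, and list the modally definable frame classes that have it. When the global modality is added, the dichotomy fails: every positive integer occurs, already for a single pure axiom.
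\end{abstract}

\section{Introduction}

\paragraph{Correspondence for hybrid logic with binder}
Zhao \cite{Zh21} introduced Sahlqvist inequalities for $\HH$, together with an algorithm that computes their first-order frame correspondents. Passing to the correspondent may lose information, since axioms with the same frames need not be derivable from each other. We ask how much is lost: \emph{how many logics have the frames of a given Sahlqvist inequality?} Completeness results are known for pure axioms \cite{tC05} and skeletal Sahlqvist axioms \cite{Zh22}, and incompleteness results for binder-free hybrid logic \cite{tCMV05}. The counting question does not seem to have been asked for languages with binders.

\paragraph{Degrees of incompleteness}
Following Fine \cite{Fi74}, the \emph{degree} of a logic is the number of logics with the same Kripke frames. Blok \cite{Bl78} proved that a consistent normal modal logic has degree $1$ if it is a join of splittings, and degree $2^{\aleph_0}$ otherwise. Litak \cite{Li08} and Holliday and Litak \cite{HL19} extended this to several algebraic semantics. Takahashi \cite{Ta25} showed that degree $1$ is decidable for finitely axiomatized modal logics. For the analogous degrees of the finite model property, all positive integers occur among transitive modal logics \cite{BBM23}.

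These results do not settle our question. With the binder, an axiom can be instantiated with any set that has a bounded first-order definition, much as in the weak second-order logic of van Benthem \cite{vB79}. A general frame that witnesses incompleteness must admit all these sets.

\paragraph{Results}
We work in ZFC and prove the following.
\begin{itemize}
\item Every $\HH$-logic has degree $1$ or $2^{\aleph_0}$ (Theorem \ref{Thm:Dichotomy}).
\item The dividing line is different from Blok's. For Sahlqvist inequalities it is described by frames with definable witnesses (Theorem \ref{Thm:Criterion}), and it is undecidable (Theorem \ref{Thm:Undecidable}). Being a join of splittings is neither necessary nor sufficient for degree $1$ (Example \ref{Ex:Splitting}). For basic modal axioms we give the full list of cases of degree $1$ (Theorem \ref{Thm:Modal}).
\item Adding to $\HH$ any of the binders $\exists,\Downarrow,\Sigma$ proposed for study in \cite{Zh21} amounts to adding the global modality. In that language every positive integer is the degree of a pure axiom (Theorem \ref{Thm:Finite}).
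\end{itemize}

\paragraph{Methods}
From Blok we take the idea of cutting a countermodel at the modal depth of a formula and attaching a frame that causes incompleteness. Our attached frame is a form of Russell's pairs of socks, and the finite degrees come from permutation arguments in the style of Fraenkel and Mostowski \cite{Mo45}. The main difficulty is to tell the resulting logics apart, because the countermodel may already contain whatever we attach to it. We solve this with a self-referential pure sentence. Its construction uses G\"odel's diagonal argument and a finite axiomatization of satisfaction, as in \cite{CV58}.

\paragraph{Structure of the paper}
Sections \ref{Sec:Prelim} and \ref{Sec:Traps} set up the language and the tools. Section \ref{Sec:Dichotomy} proves the dichotomy, using the sentence constructed in Section \ref{Sec:Diagonal}. Section \ref{Sec:One} studies degree $1$, Section \ref{Sec:Global} treats the stronger binders, and Section \ref{Sec:Conclusion} concludes.

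\section{Preliminaries on hybrid logic with binder}\label{Sec:Prelim}

\subsection{Language and semantics}

Formulas are built from propositional variables $p$, nominals $\nomi$ and state variables $x$:
$$\phi::=p\mid\bot\mid\nomi\mid x\mid\neg\phi\mid\phi\land\phi\mid\Diamond\phi\mid @_{\nomi}\phi\mid @_x\phi\mid\dn x.\phi.$$
The other connectives are abbreviations, as are $\Box^{\leq m}\phi=\bigwedge_{l\leq m}\Box^l\phi$ and its dual $\Diamond^{\leq m}\phi$. A \emph{sentence} has no free state variables, and a \emph{pure} formula has no propositional variables. We identify an inequality $\phi\leq\psi$ with the sentence obtained from $\phi\to\psi$ by replacing free state variables with fresh nominals.

The semantics on Kripke frames $(W,R)$ is the usual one. Nominals and state variables denote points, $@_t$ moves to the point denoted by $t$, and $\dn x$ assigns the current point to $x$. We say that $w$ \emph{sees} $v$ if $wRv$. A sentence is \emph{satisfiable in} a frame if it is true at some point under some valuation.

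We need only two facts about the Sahlqvist inequalities of \cite{Zh21}: each has a first-order correspondent, and $\top\leq\pi$ is Sahlqvist whenever $\pi$ is pure.

When $\psi$ is evaluated at $w$, the \emph{base points} are $w$ and the points denoted by the nominals of $\psi$. The \emph{$m$-ball} consists of the points reachable from base points in at most $m$ steps. The following facts are standard (cf.\ \cite{ABM01}).
\begin{itemize}
\item \emph{Locality.} The truth value of a sentence of modal depth at most $m$ depends only on the submodel induced on the $m$-ball.
\item \emph{Bounded formulas.} Hybrid formulas have first-order translations. Conversely, first-order formulas whose quantifiers range over successors of given points can be translated effectively into $\HH$. Use $@_s\Diamond t$ for $Rst$, $@_st$ for $s=t$, $@_tp$ for $Pt$, and $@_t\Diamond\dn y$ for ``there is a successor $y$ of $t$''.
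\end{itemize}
By the second fact, we may describe hybrid sentences in words.

\subsection{Logics and general frames}

\begin{definition}
A \emph{logic} is a set of sentences that contains all sentences valid on all frames and is closed under modus ponens, uniform substitution (of sentences for propositional variables and nominals for nominals), and the rules
$$\frac{\phi}{\Box\phi}\qquad\frac{\phi}{@_{\nomi}\phi}\qquad\frac{\phi}{\dn x.\phi[x/\nomi]}\quad(x\text{ not in }\phi).$$
The least logic containing $\Gamma$ is $\K+\Gamma$.
\end{definition}

These are the closure conditions of the Hilbert systems in \cite{tC05,Zh22}, stated for sentences. We write $\Fr(\Gamma)$ for the class of Kripke frames validating $\Gamma$, and $\Log(\mathcal K)$ for the logic of a class $\mathcal K$.

\begin{definition}
The \emph{degree} of $\Gamma$ is the number of logics $L$ with $\Fr(L)=\Fr(\Gamma)$.
\end{definition}

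The largest of these logics is $\Log(\Fr(\Gamma))$.

\begin{definition}
Let $\mathcal A$ be a non-empty family of subsets of $W$, called \emph{admissible}. A valuation is admissible if it sends propositional variables into $\mathcal A$; nominals may denote any points. We call $\mathbb G=(W,R,\mathcal A)$ a \emph{general frame} if the truth sets of all sentences under admissible valuations are admissible. The sentences true everywhere under all admissible valuations form the logic $\Log(\mathbb G)$.
\end{definition}

The next lemma is known (cf.\ \cite{tC05,Li06}). We include a proof for our definitions.

\begin{lemma}\label{Lem:General}
If $L$ is a logic and $\phi\notin L$, then some general frame validates $L$ and refutes $\phi$. In particular, $\K+\pi=\Log(\Fr(\pi))$ for pure $\pi$.
\end{lemma}

\begin{proof}
By first-order compactness, $L\cup\{\neg\phi\}$ is true at a point $w$ of a model $(W,R,V)$. We may assume that the model is generated by $w$ and the named points. Let $\psi\in L$ have nominals $\nomi_1,\dots,\nomi_n$. By substitution and the three rules, $L$ contains every sentence
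$$\dn z.@_{t_1}\Box^{m_1}\dn x_1.\cdots @_{t_n}\Box^{m_n}\dn x_n.@_{t_0}\Box^{m_0}\psi[\vec x/\vec{\nomi}],$$
where each $t_l$ is $z$ or a nominal. Hence $\psi$ is true everywhere under every valuation that differs from $V$ only on nominals.

Let $\mathcal A$ consist of the truth sets of sentences under such valuations. After renaming nominals apart, evaluating a sentence under an admissible valuation amounts to evaluating a substitution instance under such a valuation. So $(W,R,\mathcal A)$ is as required. The last claim follows because the validity of pure sentences does not depend on $\mathcal A$.
\end{proof}

\begin{lemma}\label{Lem:Meet}
If $L,L'$ are logics with $\Fr(L')\subseteq\Fr(L)$ and $L\not\subseteq L'$, then $L$ has degree greater than $1$.
\end{lemma}

\begin{proof}
A frame refuting some $\psi\in L$ also refutes some $\chi\in L'$. We may assume that $\psi$ and $\chi$ share no propositional variables or nominals. Then the frame refutes $\psi\lor @_{\nomj}\chi\in L\cap L'$, where $\nomj$ is fresh. So $L\cap L'$ is a second logic with the frames of $L$.
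\end{proof}

\section{Preliminaries on definable sets and traps}\label{Sec:Traps}

The proof of the dichotomy has three ingredients:
\begin{itemize}
\item a way of enlarging a structure without making new subsets of it definable;
\item a way of changing a general frame without giving its logic new Kripke frames;
\item a pure sentence that distinguishes the enlarged structure from every part of the original one.
\end{itemize}
This section provides the first two.

\subsection{Definable sets}

\emph{Definable} always means first-order definable with parameters. If $M$ is a structure with a binary relation $R$, its definable sets form a general frame $\Def(M)$.

We say that $M$ is \emph{built from} $M_1,\dots,M_n$ if it is first-order interpretable, with parameters, in their disjoint sum, in such a way that the points it shares with a summand stand for themselves. Other points may be coded by tuples. We use two standard facts. The first follows from the Feferman--Vaught theorem \cite{FV59}, and the second from the Ehrenfeucht--Fra\"{\i}ss\'e game.
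\begin{itemize}
\item \emph{Sums.} If $M$ is built from $M_1,\dots,M_n$ and $X$ is definable in $M$, then $X\cap M_l$ is definable in $M_l$.
\item \emph{Counting.} Suppose that two relational structures are disjoint unions of finite structures, and that each isomorphism type occurs equally often in both or at least $r$ times in both. Then they satisfy the same sentences of quantifier rank at most $r$. This remains true if we add to both a root, with the same labels, that sees all other points.
\end{itemize}

\subsection{Traps}

Consider the sentence
$$\mu\ :=\ q\leftrightarrow\dn x.\bigl(\neg\Diamond x\land\neg\Diamond(q\land\Diamond x)\bigr).$$
For a sentence $\psi$ of modal depth $m$, take $q$ not in $\psi$ and put
$$\psi^\sharp\ :=\ \Bigl(\Box^{\leq m+2}\mu\land\bigwedge_{\nomi\text{ in }\psi}@_{\nomi}\Box^{\leq m+2}\mu\Bigr)\to\psi.$$

\begin{lemma}\label{Lem:Sharp}
$\Fr(\psi^\sharp)=\Fr(\psi)$.
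\end{lemma}

\begin{proof}
By Zorn's lemma, every frame has a maximal set of irreflexive points that contains no $u,v$ with $uRvRu$. If $q$ denotes this set, then $\mu$ is true everywhere. So a frame refuting $\psi$ refutes $\psi^\sharp$. The converse is clear.
\end{proof}

\begin{definition}
A point of a general frame is a \emph{trap} if $\Box\mu$ is false there under every admissible valuation.
\end{definition}

Let $\mathbb S$ be the frame with points $h$ and $a_n,b_n$ ($n<\omega$) and the following edges: $a_n$ and $b_n$ see each other, and $h$ sees and is seen by every point, including itself.

\begin{lemma}\label{Lem:Socks}
Let $M$ be built from $\mathbb S$ and other structures. Suppose that $\mathbb S$ is an induced subframe of $M$ and that no $a_n$ or $b_n$ has a successor outside $\mathbb S$. Then $h$ is a trap of $\Def(M)$.
\end{lemma}

\begin{proof}
Suppose that $\Box\mu$ is true at $h$. Since $h$ is reflexive, $q$ is false at $h$. Then $\mu$ at $a_n$ says that $q$ is true at exactly one of $a_n,b_n$. But a definable subset of $\mathbb S$ is invariant under the automorphism exchanging $a_n$ and $b_n$ for all but finitely many $n$. By the fact on sums, the value of $q$ is not admissible.
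\end{proof}

\begin{definition}\label{Def:Arrow}
For general frames $\mathbb G,\mathbb G'$ we write $\mathbb G\rightsquigarrow\mathbb G'$ if $\mathbb G'$ has a trap $h$ such that the set $Z$ of points of $\mathbb G'$ that do not see $h$ has the following properties:
\begin{enumerate}
\item every point of $Z$ belongs to $\mathbb G$ and has the same successors in both frames;
\item if $X$ is admissible in $\mathbb G'$, then $X\cap Z$ is admissible in $\mathbb G$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{Lem:Transfer}
If $\mathbb G\rightsquigarrow\mathbb G'$ and $\mathbb G\Vdash\psi$, then $\mathbb G'\Vdash\psi^\sharp$.
\end{lemma}

\begin{proof}
Suppose that the antecedent of $\psi^\sharp$ is true at $w$ in $\mathbb G'$ under an admissible valuation $V'$. Then $\mu$ holds throughout the $(m+2)$-ball. So $h$ is outside the $(m+1)$-ball, and the $m$-ball lies in $Z$. By item 1, it is also the $m$-ball around the same base points in $\mathbb G$, with the same edges. By item 2, the sets $V'(p)\cap Z$ are admissible in $\mathbb G$. Locality now shows that $\psi$ is true at $w$.
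\end{proof}

\section{The dichotomy}\label{Sec:Dichotomy}

\begin{theorem}[Dichotomy]\label{Thm:Dichotomy}
Every $\HH$-logic has degree $1$ or $2^{\aleph_0}$.
\end{theorem}

For a sentence $\phi(p_1,\dots,p_k)$, let $\tau_0$ be the signature $\{R,P_1,\dots,P_k\}$. Let $\rho_\phi$ be the first-order $\tau_0$-sentence saying that $\phi$ is false at some point for some interpretation of its nominals.

\begin{lemma}\label{Lem:Cut}
If a general frame $\mathbb G$ refutes $\phi$, then there is a $\tau_0$-structure $M_1\models\rho_\phi$ with $\mathbb G\rightsquigarrow\Def(M_1)$.
\end{lemma}

\begin{proof}
Let $\phi$ have modal depth $m$ and be false at $w$ under an admissible valuation $V$. Let $B$ be the $m$-ball, and let $C$ be the set of points of $B$ with a successor outside $B$. Let $\mathbb B$ be the structure on $B$ with the induced relation, the predicates $P_l=V(p_l)\cap B$, and the predicate $C$.

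Every definable subset of $\mathbb B$ is admissible in $\mathbb G$. To see this, name the parameters and the base points by nominals, and let $\nomj$ range over the names of base points. Then $y\in B$ is expressed by $\bigvee_{\nomj}@_{\nomj}\Diamond^{\leq m}y$. For $y\in B$, the condition $y\in C$ is expressed by $@_y\Diamond\dn z.(z\notin B)$. A quantification $\exists y\,\chi$ over $B$ is expressed by $\bigvee_{\nomj}@_{\nomj}\Diamond^{\leq m}\dn y.\chi$.

Form $M_1$ from the disjoint union of $B$ and $\mathbb S$, with the predicates $P_l$, by adding an edge from every point of $C$ to $h$. No point of $C$ is reachable from a base point in fewer than $m$ steps. Hence the $m$-ball is unchanged, and $M_1\models\rho_\phi$.

The structure $M_1$ is built from $\mathbb B$ and $\mathbb S$, so $h$ is a trap. The points that do not see $h$ are those of $B\setminus C$, and they keep their successors. Item 2 of Definition \ref{Def:Arrow} follows from the fact on sums and the admissibility of the definable subsets of $\mathbb B$.
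\end{proof}

The following proposition is proved in Section \ref{Sec:Diagonal}. Informally, $\theta$ says: ``I see a generated model of $\rho$ in which I am not satisfiable.''

\begin{proposition}\label{Prop:Diagonal}
For every first-order $\tau_0$-sentence $\rho$ there is a pure sentence $\theta$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose that $\theta$ is true at a point $v$ of a frame $\mathbb F$. Then $v$ sees all points denoted by nominals of $\theta$. Moreover, there is a $\tau_0$-structure $M\models\rho$, based on a generated subframe of $\mathbb F$, such that the domain and predicates of $M$ are definable in $\mathbb F$ and $\theta$ is not satisfiable in the frame of $M$.
\item[(b)] Suppose that $M\models\rho$ and that $\theta$ is not satisfiable in the frame of $M$. Then for every $n\geq1$ there is a frame $\mathbb H_n$, containing the frame of $M$ as a generated subframe, with a point $h\notin M$ such that:
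\begin{itemize}
\item $\theta$ is true at $h$ under some valuation;
\item $h$ sees all points, and is seen by all points outside $M$;
\item exactly $n$ points outside $M$ are reflexive;
\item $\Def(M)\rightsquigarrow\Def(\mathbb H_n)$.
\end{itemize}
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{Thm:Dichotomy}]
Let $\mathcal K$ be the frame class of a logic of degree greater than $1$, and put $L=\Log(\mathcal K)$. There is a logic $L'\subsetneq L$ with $\Fr(L')=\mathcal K$. Choose $\phi\in L\setminus L'$. By Lemmas \ref{Lem:General}, \ref{Lem:Cut} and \ref{Lem:Transfer}, there is $M_1\models\rho_\phi$ such that $\Def(M_1)\Vdash\psi^\sharp$ for all $\psi\in L'$.

Take $\theta$ for $\rho_\phi$. If $\theta$ is not satisfiable in the frame of $M_1$, put $M=M_1$. Otherwise, let $M$ be given by (a). In the second case, $M$ is based on a generated subframe of $M_1$ and its definable sets are definable in $M_1$, so $\Def(M)$ validates everything that $\Def(M_1)$ does. In both cases (b) applies to $M$. By Lemma \ref{Lem:Transfer},
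\begin{equation}\label{Eq:Double}
\Def(\mathbb H_n)\Vdash\psi^{\sharp\sharp}\qquad\text{for all }\psi\in L'\text{ and }n\geq1.
\end{equation}

For a set $X$ of positive integers, put
$$L_X=L\cap\bigcap_{n\in X}\Log(\Def(\mathbb H_n)).$$
By Lemma \ref{Lem:Sharp} and (\ref{Eq:Double}), we have $\{\psi^{\sharp\sharp}:\psi\in L'\}\subseteq L_X\subseteq L$. Both ends define $\mathcal K$, so $\Fr(L_X)=\mathcal K$.

It remains to separate these logics. Let $\kappa_n$ be a pure sentence saying at $v$ that exactly $n$ reflexive points $u$ satisfy $vR^2u$ and $uR^2v$. Put $\chi_n=\neg(\theta\land\kappa_n)$. By (a), a frame in which $\theta$ is satisfiable has a generated subframe refuting $\phi$, and so is not in $\mathcal K$. Hence $\chi_n\in L$.

Suppose that $\theta$ is true at a point $v$ of $\mathbb H_m$. If $v$ were in $M$, then by (a) the nominals of $\theta$ would denote points of $M$, and $\theta$ would be satisfiable in the frame of $M$. So $v\notin M$. For such a $v$, the points $u$ with $vR^2u$ and $uR^2v$ are exactly those outside $M$. Therefore $\kappa_n$ is true at $v$ iff $n=m$. Since $\theta$ is satisfiable in $\mathbb H_m$, this frame refutes $\chi_n$ iff $n=m$.

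Thus $\chi_n\in L_X$ iff $n\notin X$, and we have $2^{\aleph_0}$ logics with frame class $\mathcal K$. There cannot be more, since the language is countable.
\end{proof}

\section{The diagonal sentence}\label{Sec:Diagonal}

We now prove Proposition \ref{Prop:Diagonal}. The sentence $\theta$ is constructed in three stages.

\paragraph{Stage 1: Evaluating one sentence}
Write $\tau_0$-formulas with $\neg,\land,\exists$ and variables $v_0,v_1,\dots$, and identify formulas with their G\"odel numbers. Extend $\tau_0$ to a finite relational signature $\tau$ by adding unary predicates $U,\mathit{Num},\mathit{Asg}$, relation symbols for arithmetic, a ternary symbol $\mathit{Val}$ and a binary symbol $\mathit{Sat}$.

Let $Q$ be the conjunction of the axioms of Robinson arithmetic in relational form. It and all other arithmetical formulas are relativized to $\mathit{Num}$. Recall that decidable relations and total computable functions are representable in $Q$ \cite{TMR53}. We write $\overline c$ for the numeral of $c$.

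Call $s'\in\mathit{Asg}$ an \emph{$a$-variant} of $s$ if $\mathit{Val}(s,b,u)\leftrightarrow\mathit{Val}(s',b,u)$ for all $b\neq a$ and all $u$. Let $T(y)$ say that $U$ and $\mathit{Asg}$ are non-empty and that every $s\in\mathit{Asg}$ satisfies the following conditions.
\begin{enumerate}
\item If $v_a$ occurs in $y$, then exactly one $u\in U$ satisfies $\mathit{Val}(s,a,u)$; call it the value of $v_a$ under $s$. Every element of $U$ is the value of $v_a$ under some $a$-variant of $s$.
\item If $j$ is a subformula of $y$, then $\mathit{Sat}(s,j)$ obeys Tarski's clause for $j$. Atomic formulas are evaluated at the values of their variables, the Boolean clauses are as usual, and $\mathit{Sat}(s,\exists v_a\,j')$ holds iff $\mathit{Sat}(s',j')$ holds for some $a$-variant $s'$ of $s$.
\item $\mathit{Sat}(s,y)$ holds.
\end{enumerate}
The syntactic conditions here are decidable, and we express them by formulas that represent them in $Q$. Since $\tau_0$ is finite, $T(y)$ is a single $\tau$-formula.

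\begin{lemma}\label{Lem:Truth}
Let $\alpha$ be a $\tau_0$-sentence.
\begin{enumerate}
\item In every model of $Q\land T(\overline\alpha)$, the $\tau_0$-structure induced on $U$ satisfies $\alpha$.
\item Every $M\models\alpha$ is the $\tau_0$-structure induced on $U$ in a model $M^\alpha$ of $Q\land T(\overline\alpha)$ which is built from $M$ and the standard model $\mathbb N$ of arithmetic, and in which $R\subseteq U^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, $Q$ proves all true syntactic conditions about $\alpha$ and its subformulas. An induction in the metatheory on the subformulas $j$ of $\alpha$ then shows that $\mathit{Sat}(s,\overline j)$ holds iff $j$ is true in $U$ under the values given by $s$.

For item 2, let the variables of $\alpha$ be among $v_0,\dots,v_{r-1}$, where $r\geq1$. Take the disjoint union of $U=M$, $\mathit{Num}=\mathbb N$ and $\mathit{Asg}=M^r$. Let $\mathit{Val}(s,a,u)$ hold iff $a<r$ and $s_a=u$. Let $\mathit{Sat}(s,j)$ hold iff $j$ is a subformula of $\alpha$ satisfied by $s$. This is a model of $Q\land T(\overline\alpha)$. Only finitely many numbers $a$ and $j$ are involved, so $\mathit{Val}$ and $\mathit{Sat}$ are defined by finite disjunctions in the sum of $M$ and $\mathbb N$.
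\end{proof}

\paragraph{Stage 2: Coding structures in frames}
Take a nominal $\mathbf d$, and a nominal $\mathbf c_S$ for each $S\in\tau\setminus\{R\}$. At a point $v$ of a model we \emph{decode} a $\tau$-structure as follows. Its domain $\Delta$ consists of the successors of $\mathbf d$ other than $v$, and $R$ is inherited from the frame. For $u_1,\dots,u_l\in\Delta$, the relation $S(u_1,\dots,u_l)$ holds iff there is a path $\mathbf c_S\,R\,t_1R\cdots R\,t_l$ with $t_e\notin\Delta\cup\{v\}$ and $t_eRu_e$ for $1\leq e\leq l$.

From a $\tau$-sentence $\beta$ we can compute a pure sentence $\beta^*$ which says at $v$ that:
\begin{itemize}
\item $v$ sees $\mathbf d$ and every $\mathbf c_S$;
\item the decoded structure is non-empty and satisfies $\beta$;
\item every successor in the frame of a point of $U$ belongs to $U$.
\end{itemize}
Indeed, all quantifiers in these conditions are bounded, and no further nominals are needed.

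\paragraph{Stage 3: Diagonalization}
For an arithmetical formula $\delta(y)$, put
\begin{align*}
\theta_\delta&=\bigl(Q\land\exists y\in\mathit{Num}\,(\delta(y)\land T(y))\bigr)^*,\\
\alpha_\delta&=\rho\land\text{``$\theta_\delta$ is not satisfiable in the frame''}.
\end{align*}
Since $\theta_\delta$ is pure, $\alpha_\delta$ is a first-order $\tau_0$-sentence, and it is computable from $\delta$. Let $\eta(z,y)$ represent in $Q$ the function that sends each arithmetical formula $\zeta(z,y)$ to $\alpha_{\zeta(\overline\zeta,y)}$, and all other numbers to $0$. For $\delta(y)=\eta(\overline\eta,y)$ we obtain
\begin{equation}\label{Eq:Fixed}
Q\vdash\forall y\in\mathit{Num}\,\bigl(\delta(y)\leftrightarrow y=\overline{\alpha_\delta}\bigr).
\end{equation}
Fix this $\delta$, and put $\theta=\theta_\delta$ and $\alpha=\alpha_\delta$.

\begin{proof}[Proof of Proposition \ref{Prop:Diagonal}]
For (a), the claim about nominals is part of $\theta$. By (\ref{Eq:Fixed}), the decoded structure satisfies $Q\land T(\overline\alpha)$. Let $M$ be the $\tau_0$-structure induced on $U$. It is based on a generated subframe, and its domain and predicates are definable. By Lemma \ref{Lem:Truth} we have $M\models\alpha$, which gives the remaining claims.

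For (b), the hypothesis says that $M\models\alpha$. The frame $\mathbb H_n$ has the following disjoint parts and edges:
\begin{itemize}
\item the domain of $M^\alpha$, with the relation $R$ of $M$;
\item a point $d$ that sees every point of $M^\alpha$;
\item for each $S\in\tau\setminus\{R\}$ a point $c_S$, and for each tuple $(u_1,\dots,u_l)$ in $S$ a path $c_S\,R\,t_1R\cdots R\,t_l$ through new points, with $t_eRu_e$ for all $e$;
\item the frame $\mathbb S$, and $n-1$ further reflexive points.
\end{itemize}
In addition, $h$ sees every point, and every point outside $M$ sees $h$.

No edge leaves $M$, and exactly $n$ points outside $M$ are reflexive. When $\mathbf d,\mathbf c_S$ denote $d,c_S$, the structure decoded at $h$ is $M^\alpha$. So $\theta$ is true at $h$, by (\ref{Eq:Fixed}).

Finally, $\mathbb H_n$ is built from $M$, $\mathbb N$ and $\mathbb S$, since a path point can be coded by $S$, its position $e$ and its tuple. So $h$ is a trap by Lemma \ref{Lem:Socks}. The points that do not see $h$ are those of $M$, and every definable subset of $\mathbb H_n$ meets $M$ in a set definable in $M$. Hence $\Def(M)\rightsquigarrow\Def(\mathbb H_n)$.
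\end{proof}

\section{Inequalities of degree 1}\label{Sec:One}

\subsection{A semantic criterion}

By \cite[Chapter 9]{tC05}, a frame class defined by a first-order sentence is definable by a pure sentence of $\HH$ iff it is closed under generated subframes and contains every frame all of whose finitely generated subframes belong to it. The frame class of a Sahlqvist inequality meets these conditions, by \cite{Zh21} and locality. As the degree depends only on the frame class, it suffices to treat pure sentences.

\begin{definition}
A Kripke frame \emph{has definable witnesses} if every sentence satisfiable in it has a pure substitution instance satisfiable in it.
\end{definition}

\begin{theorem}\label{Thm:Criterion}
A pure sentence $\pi$ has degree $1$ iff, for every frame $\mathbb F$ refuting $\pi$, there is a frame $\mathbb F'$ that refutes $\pi$, has definable witnesses, and validates all pure sentences valid in $\mathbb F$.
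\end{theorem}

\begin{proof}
$\Leftarrow$: Let $\Fr(L')=\Fr(\pi)$. Then $L'\subseteq\K+\pi$, so it suffices to show $\pi\in L'$. Otherwise, $L'$ is valid in a general frame based on some $\mathbb F$ refuting $\pi$. All pure instances of members of $L'$ are valid in $\mathbb F$, hence in $\mathbb F'$. Since $\mathbb F'$ has definable witnesses, it validates $L'$. But it refutes $\pi$, a contradiction.

$\Rightarrow$: By Zorn's lemma, extend $\Log(\mathbb F)$ to a logic $L^*$ that is maximal among those omitting $\pi$. By Lemma \ref{Lem:Meet}, some Kripke frame $\mathbb F'$ validates $L^*$ and refutes $\pi$. Let $\mathbb G$ be the general frame on $\mathbb F'$ whose admissible sets are the truth sets of pure sentences under arbitrary valuations. Then
$$L^*\subseteq\Log(\mathbb F')\subseteq\Log(\mathbb G)\not\ni\pi.$$
By maximality, $\Log(\mathbb F')=\Log(\mathbb G)$. This says that $\mathbb F'$ has definable witnesses.
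\end{proof}

A \emph{star} consists of an irreflexive root seeing a possibly empty set of dead ends, its \emph{leaves}. The stars are the frames generated by a point satisfying $\Box\Box\bot$.

\begin{corollary}\label{Cor:Stars}
Let $\pi$ be pure. If every frame refuting $\pi$ has a generated subframe that refutes $\pi$ and is finite or a star, then $\pi$ has degree $1$.
\end{corollary}

\begin{proof}
Finite and cofinite sets are truth sets of Boolean combinations of nominals. So finite frames have definable witnesses. Suppose that a sentence is satisfied in an infinite star. Label the points by its propositional variables, its nominals and a mark for the point of evaluation. Some label occurs on infinitely many leaves. Keep up to $r$ leaves of each other label, and give all remaining leaves that label. For large $r$ the sentence remains true by the counting fact, and its variables now denote finite or cofinite sets. So stars have definable witnesses too, and Theorem \ref{Thm:Criterion} applies.
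\end{proof}

For instance, $\dn x.(\Diamond x\land\Box x)\leq\bot$ has degree $1$.

\begin{example}\label{Ex:Splitting}
A logic $L_1$ is a \emph{splitting} if there is a logic $L_2\not\supseteq L_1$ such that every logic contains $L_1$ or is contained in $L_2$. Blok's criterion fails in both directions.

First, let $\sigma$ say that the current point and its successors form a generated subframe which is a strict dense linear order without a greatest element. Every such subframe is elementarily equivalent to $\mathbb F=(\mathbb Q_{\geq0},<)$, and its definable sets are admissible in any surrounding general frame. By Lemma \ref{Lem:General}, $\K+\neg\sigma$ is therefore a splitting, with $L_2=\Log(\Def(\mathbb F))$. Now $L_2$ contains $\sigma$. By quantifier elimination it also contains: ``if the set of $q$-successors is non-empty and has no greatest element, then it contains a non-empty open interval.'' No Kripke frame validates both sentences, as an increasing $\omega$-sequence shows. By Lemma \ref{Lem:Meet} and Theorem \ref{Thm:Dichotomy}, this splitting has degree $2^{\aleph_0}$.

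Second, $L=\K+(\Box\Box\bot\to\Box\bot)$ has degree $1$ by Corollary \ref{Cor:Stars}. Suppose that it is a join of splittings. Then an infinite star refutes some splitting $L_1\subseteq L$, and by the counting fact so do all large finite stars. Their logics are all contained in the corresponding $L_2$. So $L_2$ contains ``there are no successors or exactly $n$'' for two different $n$, and hence contains $\Box\bot$. This gives $L_1\subseteq L\subseteq L_2$, a contradiction.
\end{example}

\subsection{Undecidability}

\begin{theorem}\label{Thm:Undecidable}
It is undecidable whether a Sahlqvist inequality has degree $1$, even for pure inequalities.
\end{theorem}

\begin{proof}
Given a first-order sentence $\beta$ in the signature $\{R\}$, let $\sigma_\beta$ say that the successors of $\mathbf d$ other than the current point form a non-empty model of $\beta$. If $\beta$ is unsatisfiable, then $\neg\sigma_\beta$ is valid and has degree $1$.

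Suppose that $M\models\beta$. Form $\mathbb H$ from $M$, $\mathbb S$ and a point $d$ seeing all of $M$, by letting every point see $h$. Then $\sigma_\beta$ is true at $h$ when $\mathbf d$ denotes $d$. Every point of $\Def(\mathbb H)$ sees a trap, so $\Def(\mathbb H)$ validates $\bot^\sharp$, which has no Kripke frames. By Lemma \ref{Lem:Meet}, $\neg\sigma_\beta$ has degree greater than $1$. We have thus reduced first-order unsatisfiability to the problem.
\end{proof}

\subsection{Basic modal axioms}

For $n<\omega$, let $\mathcal K_n$ be the class of frames in which every point satisfying $\Box\Box\bot$ has fewer than $n$ successors. Thus $\mathcal K_0$ is the class of serial frames. Let $\mathcal K_\omega$ be the class of all frames. Each $\mathcal K_n$ is modally definable, and is also defined by a pure sentence $\pi_n$.

\begin{theorem}\label{Thm:Modal}
A set $\Gamma$ of basic modal formulas has degree $1$ among $\HH$-logics iff $\Fr(\Gamma)=\mathcal K_n$ for some $n\leq\omega$.
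\end{theorem}

\begin{proof}
Each $\pi_n$ has degree $1$ by Corollary \ref{Cor:Stars}.

Conversely, let $n$ be the least number of leaves of a finite star refuting $\Gamma$, or $\omega$ if there is no such star. For finite $n$, a star with at least $n$ leaves has the star with $n$ leaves as a bounded morphic image (if $n\geq1$) or as a generated subframe (if $n=0$). Hence $\Fr(\Gamma)\subseteq\mathcal K_n$. Also, every star in $\mathcal K_n$ validates $\Gamma$; for infinite stars this follows from the counting fact.

Suppose that some $(W,R)\in\mathcal K_n$ refutes $\phi\in\Gamma$ under a valuation $V$. Call a point \emph{high} if it satisfies $\Diamond\Diamond\top$. On $W\times\omega^{<\omega}\times\{0,1\}$, let $(u,s,e)$ see $(v,t,f)$ iff $uRv$ and either
\begin{itemize}
\item $u$ is high and $t$ extends $s$ by one entry, or
\item $u$ is not high and $(t,f)=(s,0)$.
\end{itemize}
The projection onto $W$ is a surjective bounded morphism. Pulling back $V$ gives a structure $M$ such that $\Def(M)$ refutes $\phi$. Points that are not high keep their number of successors, so $\Def(M)\Vdash\pi_n$.

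If $v$ is not a dead end, call $(v,t,0)$ and $(v,t,1)$ \emph{twins}. Twins have the same successors and labels. They also have the same predecessors, since every predecessor of $v$ is high. So exchanging one pair of twins is an automorphism of $M$, and a definable set separates only finitely many pairs of twins.

Partition the successors of the current point into classes according to their own sets of successors. Let $\lambda$ say that each class contains exactly one $q$-point, and put $\nu=\Diamond\Diamond\top\to\neg\lambda$. By the axiom of choice, $\Fr(\nu)=\Fr(\Box\Box\bot)$.

We claim that $\Def(M)\Vdash\nu$. Let $(u,s,e)$ be high, and choose a successor $v$ of $u$ that is not a dead end. The points $(v,s^\frown a,0)$, for $a<\omega$, have distinct non-empty sets of successors. They therefore lie in infinitely many classes, each of which is a union of pairs of twins. A value of $q$ making $\lambda$ true would separate infinitely many such pairs. This proves the claim.

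In a Kripke frame for $\Log(\Def(M))$, every point thus generates a star in $\mathcal K_n$. So the frame validates $\Gamma$. By Lemma \ref{Lem:Meet}, $\Gamma$ has degree greater than $1$.
\end{proof}

\begin{example}
The inequality $\Box\Box\Box\bot\leq\Box\Box\bot$ axiomatizes a join of splittings among normal modal logics, by \cite[Theorem 3.3]{Ta25}, and so has degree $1$ there. It is valid on all stars but not on all frames. With the binder its degree is therefore $2^{\aleph_0}$.
\end{example}

\section{Stronger binders}\label{Sec:Global}

Let $\mathsf E$ be the global diamond and $\mathsf A$ its dual. The binders mentioned in the conclusion of \cite{Zh21} satisfy
$$\Sigma x.\phi\equiv\mathsf E\dn x.\phi,\qquad{\Downarrow}x.\phi\equiv\dn x.\mathsf E\phi,\qquad\exists x.\phi\equiv\dn y.\mathsf E\dn x.@_y\phi,$$
where $y$ is fresh. Conversely, $\mathsf E\phi$ is equivalent to each of $\Sigma y.\phi$, ${\Downarrow}y.\phi$ and $\exists y.@_y\phi$. Adding any of them to $\HH$ thus gives the language $\mathcal H(@,\dn,\mathsf E)$, which expresses all first-order formulas.

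In this section all notions refer to that language, and logics are also closed under the rule from $\phi$ to $\mathsf A\phi$. Lemma \ref{Lem:General} remains true: use $\mathsf A$ in place of $@_t\Box^m$, and do not pass to a generated submodel.

Let $\sigma_k$ be a pure sentence saying that $R$ is a permutation all of whose cycles have length $2^k$.

\begin{theorem}\label{Thm:Finite}
For every $k\geq0$, the sentence $\neg\sigma_k$ has degree exactly $k+1$ among $\mathcal H(@,\dn,\mathsf E)$-logics.
\end{theorem}

\begin{definition}
Let $\mathbb G$ be an infinite general frame satisfying $\sigma_k$. For $0\leq j\leq k$, a \emph{$j$-section} is a set that meets every cycle in exactly one orbit of $R^{2^j}$. The \emph{level} of $\mathbb G$ is the greatest $j$ for which some $j$-section is admissible.
\end{definition}

The whole domain is a $0$-section. If $X$ is a $(j+1)$-section, then $X\cup R^{2^j}[X]$ is a $j$-section. So admissible $j$-sections exist exactly for the $j$ up to the level.

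\begin{lemma}\label{Lem:Levels}
Every level $j\leq k$ occurs, and infinite Kripke frames satisfying $\sigma_k$ have level $k$.
\end{lemma}

\begin{proof}
The second claim follows from the axiom of choice. For the first, take infinitely many cycles and a $j$-section $X$. Rotating a single cycle by $2^j$ steps is an automorphism of $(W,R,X)$. A definable set is invariant under all but finitely many of these rotations, whereas a $j'$-section with $j'>j$ is invariant under none. So $\Def(W,R,X)$ has level $j$.
\end{proof}

\begin{lemma}\label{Lem:Chain}
Let $\mathbb G,\mathbb G'$ be infinite general frames satisfying $\sigma_k$. If the level of $\mathbb G$ is at most that of $\mathbb G'$, then $\Log(\mathbb G')\subseteq\Log(\mathbb G)$.
\end{lemma}

\begin{proof}
Let $\chi$ be true at a point of $\mathbb G$ under an admissible valuation. Label the points by the propositional variables and nominals of $\chi$ and a mark for the point of evaluation. There are finitely many isomorphism types of labelled cycles. The \emph{period} of a type is the least positive number of steps by which it can be rotated without changing its labels. It is a power of $2$. Among the types occurring infinitely often, choose a type $t$ of least period $2^j$.

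We first show that $\mathbb G$ has an admissible $j$-section. For each type of period at least $2^j$, fix a word obtained by reading its labels once around the cycle. The set of points from which one of these words is read is admissible. It meets each cycle of period $2^l\geq2^j$ in exactly one orbit of $R^{2^l}$. Its closure under $R^{2^j}$ is admissible and meets each such cycle in exactly one orbit of $R^{2^j}$. Only finitely many cycles remain, and we add one orbit from each.

So $\mathbb G'$ also has an admissible $j$-section $Y$. Let $r$ be large. For each type other than $t$, occurring $c$ times in $\mathbb G$, label $\min(c,r)$ cycles of $\mathbb G'$ with that type. Label all other cycles with type $t$, starting the same period of labels at every point of $Y$ on them. Up to a finite set, each propositional variable now denotes a finite union of shifts of $Y$, so the valuation is admissible. Types containing a nominal or the mark occur exactly once on each side. By the counting fact, $\chi$ is true at the marked point of $\mathbb G'$.
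\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Finite}]
By Lemmas \ref{Lem:Levels} and \ref{Lem:Chain}, the general frames of level $j$ have a common logic $\Lambda_j$, and $\Lambda_0\supseteq\dots\supseteq\Lambda_k$. Put $L=\K+\neg\sigma_k$. We show that the logics with the frames of $L$ are exactly
\begin{equation}\label{Eq:List}
L,\quad L\cap\Lambda_0,\quad\dots,\quad L\cap\Lambda_{k-1}.
\end{equation}

Let $\nu_j=\neg(\sigma_k\land\text{``$q$ is a $j$-section''})$. Then $\nu_j\in L$, and $\nu_j\in\Lambda_l$ iff $l<j$. So the $k+1$ logics in (\ref{Eq:List}) are distinct. Each is contained in $L$ and contains $\nu_k$, which has the same Kripke frames as $\neg\sigma_k$. So each has the frames of $L$.

Conversely, let $\Fr(L')=\Fr(L)$. Then $L'\subseteq L$. Every general frame not satisfying $\sigma_k$ validates $L$, so Lemma \ref{Lem:General} gives
$$L'=L\cap\bigcap\{\Log(\mathbb G):\mathbb G\Vdash L'\text{ and }\mathbb G\Vdash\sigma_k\}.$$
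No such $\mathbb G$ is finite, since it would then be a Kripke frame for $L'$ satisfying $\sigma_k$. No such $\mathbb G$ has level $k$, since $\Lambda_k$ is the logic of a Kripke frame satisfying $\sigma_k$. As the $\Lambda_j$ form a chain, $L'$ occurs in (\ref{Eq:List}).
\end{proof}

\section{Conclusion}\label{Sec:Conclusion}

In $\HH$, the correspondent of a Sahlqvist inequality either determines its logic or is shared by continuum many logics, and no algorithm decides which case holds. With the stronger binders, a first-order condition can be shared by any prescribed positive finite number of logics.

Two questions remain open. The criterion of Theorem \ref{Thm:Criterion} is semantic, and we do not know whether it can be replaced by a structural description of frames, as in Theorem \ref{Thm:Modal}. We also do not know whether some $\mathcal H(@,\dn,\mathsf E)$-logic has degree $\aleph_0$.

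\begin{thebibliography}{99}

\bibitem{ABM01} C.~Areces, P.~Blackburn and M.~Marx. Hybrid logics: characterization, interpolation and complexity. \emph{Journal of Symbolic Logic} 66, 2001.

\bibitem{vB79} J.~van Benthem. Syntactic aspects of modal incompleteness theorems. \emph{Theoria} 45, 1979.

\bibitem{BBM23} G.~Bezhanishvili, N.~Bezhanishvili and T.~Moraschini. Degrees of the finite model property: the antidichotomy theorem. arXiv:2307.07209, 2023.

\bibitem{Bl78} W.~J. Blok. \emph{On the degree of incompleteness of modal logics and the covering relation in the lattice of modal logics}. Report 78-07, University of Amsterdam, 1978.

\bibitem{tC05} B.~ten Cate. \emph{Model theory for extended modal languages}. PhD thesis, University of Amsterdam, ILLC DS-2005-01, 2005.

\bibitem{tCMV05} B.~ten Cate, M.~Marx and P.~Viana. Hybrid logics with Sahlqvist axioms. \emph{Logic Journal of the IGPL} 13, 2005.

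\bibitem{CV58} W.~Craig and R.~L. Vaught. Finite axiomatizability using additional predicates. \emph{Journal of Symbolic Logic} 23, 1958.

\bibitem{FV59} S.~Feferman and R.~L. Vaught. The first order properties of products of algebraic systems. \emph{Fundamenta Mathematicae} 47, 1959.

\bibitem{Fi74} K.~Fine. An incomplete logic containing S4. \emph{Theoria} 40, 1974.

\bibitem{HL19} W.~H. Holliday and T.~Litak. Complete additivity and modal incompleteness. \emph{Review of Symbolic Logic} 12, 2019.

\bibitem{Li06} T.~Litak. Algebraization of hybrid logic with binders. In \emph{Relations and Kleene Algebra in Computer Science}, LNCS 4136, Springer, 2006.

\bibitem{Li08} T.~Litak. Stability of the Blok theorem. \emph{Algebra Universalis} 58, 2008.

\bibitem{Mo45} A.~Mostowski. Axiom of choice for finite sets. \emph{Fundamenta Mathematicae} 33, 1945.

\bibitem{Ta25} T.~Takahashi. Decidability of being a union-splitting. arXiv:2510.14520, 2025.

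\bibitem{TMR53} A.~Tarski, A.~Mostowski and R.~M. Robinson. \emph{Undecidable Theories}. North-Holland, 1953.

\bibitem{Zh21} Z.~Zhao. Algorithmic correspondence for hybrid logic with binder. arXiv:2102.13291, 2021.

\bibitem{Zh22} Z.~Zhao. Sahlqvist-type completeness theory for hybrid logic with binder. arXiv:2207.01288, 2022.

\end{thebibliography}

\end{document}
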